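# Functional Detectability under State Constraints: Exact Conditions, Optimal Rates, and Limits of Optimization-Based Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which linear functions of the state can be estimated for a linear time-invariant system with a bounded state constraint set and an equilibrium in the interior of the constraints. We characterize functional detectability, in the sense of incremental input/output-to-output stability (δ-IOOS), by a condition on Jordan chains. The condition is strictly weaker than the classical one, which corresponds exactly to exponential δ-IOOS. For each functional in the gap, we compute an integer $\kappa$ and a rational number $\nu\le1$ such that a recursive nonlinear estimator has error $O(t^{-\kappa}+\epsilon^\nu)$ after $t$ steps at noise level $\epsilon$. The rate is optimal, and so is the noise exponent whenever $\nu<1$. No linear estimator is stable for such a functional. For a two-state example, neither is any fixed-horizon moving horizon estimator that restarts from its own earlier estimate and retains exact fits.

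The same effect occurs in an Euler-discretized nonlinear power network with operating limits and measured mechanical power. One frequency sensor makes the total load detectable, whereas exponential detectability requires a sensor at every bus. If exactly one sensor is missing, discounted quadratic full information estimation has steady-state worst-case error of order $1/\log(1/\epsilon)$ for every fixed tuning, while the optimal order is $\sqrt\epsilon$. Worst cases include known nonzero inputs.

## 1 Introduction

Models used for estimation usually come with bounds on the state. A tank has a finite volume, and the phase angle across a transmission line is limited. Such bounds are commonly used to refine an estimate that the measurements already make possible. If only a function of the state is required, however, the bounds can be the reason that estimation is possible at all. Consider a tank with metered inflow, a constant unknown leak, and no level sensor. If the tank has neither overflowed nor run dry for $t$ steps, then the leak is known to within $O(1/t)$, although the level may remain unknown.

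Muntwiler, Köhler, and Zeilinger [1] showed that a constrained system admits a stable functional estimator if and only if it is incrementally input/output-to-output stable (δ-IOOS). Their estimator is based on full information estimation (FIE). In this paper, we determine exactly which functionals become δ-IOOS through bounds on the state of a linear system. These functionals then show how far the results of [1] can be strengthened.

### 1.1 Related Work

Functional detectability of unconstrained linear systems is characterized in [2, 3]. Recent extensions address the minimal observer order [4] and unknown inputs [5]. In [1, Sec. 5.1], the classical conditions are shown to imply δ-IOOS. To our knowledge, no exact condition is known for linear systems with state bounds.

For state estimation, the theory is developed in [6, 7, 8]. In particular, exponential detectability implies stability of moving horizon estimation (MHE) with a sufficiently long horizon [8]. For functionals, the quadratic FIE design [1, Cor. 11] and the practically stable MHE in [9] both assume exponential δ-IOOS. An example in [10] shows that a convergent Kalman filter need not be robust. Our MHE result establishes a conflict of this kind for a whole class of estimators.

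Our analysis builds on ideas from numerical differentiation. For a single chain of integrators, the noise exponents below are those of the Landau–Kolmogorov inequalities [11]. Their role as accuracy limits, and the limitations of linear differentiators, are known from [12, 13]. Lower bounds by indistinguishable pairs are standard in optimal recovery [14]. Our estimator uses polynomial fits on data-dependent windows, as in [15, 16], and updates them at events, as in [17].

### 1.2 Contribution

In Section 3, we give a necessary and sufficient algebraic condition for δ-IOOS of linear systems with bounded states and an interior equilibrium (Theorem 3). Whenever it holds, a recursive estimator exists. For this class, this answers the question of computationally efficient designs raised in [1, Sec. 7]. We also determine the optimal convergence rate and, whenever it is below one, the optimal noise exponent (Theorem 4).

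We then establish three limits on strengthening [1].

- Its Lyapunov functions cannot in general be chosen time-invariant and polynomial, even for linear systems (Corollary 6).
- FIE cannot in general be replaced by standard fixed-horizon MHE, even for a two-state linear system with box constraints (Theorem 8).
- Without exponential detectability, the quadratic FIE objective can turn a square-root noise gain into a logarithmic one. This happens in the power system of [1] once operating limits are imposed and one frequency sensor is removed (Theorems 9 and 10).

### 1.3 Notation

The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ are as in [1], and $\|\cdot\|$ is the Euclidean norm. The forward difference is $\nabla a_j=a_{j+1}-a_j$. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constant $c$ may depend on the system, the constraints, and fixed design parameters. It never depends on time, noise level, solution, or data.

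## 2 Problem Setup

We consider a time-invariant system with constraints,

$$x_{t+1}=f(x_t,w_t),\quad y_t=h(x_t,w_t),\quad z_t=\phi(x_t),\qquad x_t\in\mathbb X,\ w_t\in\mathbb W. \tag{1}$$

Sequences satisfying (1) on a finite interval are called *solutions*. An estimator $\Psi$ maps the *data* $\bar x_0\in\mathbb X$, $\bar w_j\in\mathbb W$, $\bar y_j\in\mathbb R^{n_y}$, $0\le j<t$, to an estimate $\hat z_t$. The noise estimate $\bar w_j$ may contain known inputs. The mismatch between a solution and the data is

$$d_{-1}=\|x_0-\bar x_0\|,\qquad d_j=\max\{\|w_j-\bar w_j\|,\|y_j-\bar y_j\|\}\quad(j\ge0).$$

**Definition 1** ([1, Defs. 3, 4]). An estimator is incrementally input-to-output stable (δ-IOS) if there are $\beta_0,\beta_1\in\mathcal{KL}$ such that

$$\|z_t-\hat z_t\|\le\max\Big\{\beta_0(d_{-1},t),\ \max_{0\le j<t}\beta_1(d_j,t-j-1)\Big\} \tag{2}$$

for all $t$, all solutions, and all data. The system is δ-IOOS if such a bound holds whenever the data and $\hat z_t$ are those of a second solution. Either property is *exponential* if one can take $\beta_i(s,t)=c\rho^ts$ with $\rho<1$.

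A δ-IOS estimator is exact on the data of a solution. Hence its existence implies δ-IOOS with the same gains [1, Prop. 5].

We call an estimator *recursive* if it stores a fixed number of real variables and uses a bounded number of arithmetic operations and comparisons per step. We call it *linear* if each $\hat z_t$ is a linear function of the data. Estimators are compared through the worst-case error

$$E_\Psi(t,\epsilon)=\sup\big\{\|z_t-\hat z_t\| : d_{-1}\le1,\ d_0,\dots,d_{t-1}\le\epsilon\big\},\qquad t\ge1,\ \epsilon\in[0,1].$$

## 3 Functional Detectability of Constrained Linear Systems

In this section, we specialize (1) to

$$x_{t+1}=Ax_t+Bw_t,\qquad y_t=Cx_t+Dw_t,\qquad z_t=Lx_t,\qquad x_t\in\mathbb R^n. \tag{3}$$

**Assumption 2.** The set $\mathbb X$ is bounded, and $\mathbb X$ and $\mathbb W$ contain neighborhoods of the origin.

A shift of coordinates covers any other interior equilibrium. Convexity is not required.

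### 3.1 Necessary and Sufficient Condition

Let $\mathcal U\subseteq\mathbb C^n$ be the unobservable subspace of $(A,C)$, and let $\mathcal R\subseteq\mathbb C^n$ be the reachable subspace of $(A,B)$. For $\mu\in\mathbb C$, define

$$\mathcal U_\mu^k=\mathcal U\cap\ker(A-\mu I)^k,\qquad \mathcal U_\mu=\mathcal U_\mu^n.$$

Classical functional detectability is the condition

$$L\,\mathcal U_\mu=\{0\}\quad\text{for all }|\mu|\ge1. \tag{4}$$

The following theorem shows that, with bounded states, only the eigenvectors matter on the unit circle.

**Theorem 3.** *Let Assumption 2 hold.*

*(a) System (3) is δ-IOOS if and only if*

$$L\,\mathcal U_\mu=\{0\}\ \text{ for all }|\mu|>1,\qquad L\,\mathcal U_\mu^1=\{0\}\ \text{ for all }|\mu|=1. \tag{5}$$

*In this case, it admits a recursive δ-IOS estimator.*

*(b) Condition (4), exponential δ-IOOS, and the existence of a linear δ-IOS estimator are equivalent.*

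The proof is given in Appendix A. A generalized eigenvector on the unit circle produces a polynomial drift. Since the drift must stay within $\mathbb X$, its coefficient must be small.

### 3.2 Optimal Rate and Noise Gain

The accuracy depends on where the functional reads a Jordan chain and where the noise enters it. For $|\mu|=1$, define

$$\mathcal R_\mu^0=\mathcal U_\mu,\qquad \mathcal R_\mu^r=(A-\mu I)^{r-1}(\mathcal R\cap\mathcal U_\mu)\quad(r\ge1).$$

Let $\mathcal I$ be the set of integer pairs $(k,r)$ with $0\le k<n$ and $0\le r\le n$ such that

$$L(\mathcal U_\mu^{k+1}\cap\mathcal R_\mu^r)\ne\{0\}\quad\text{for some }|\mu|=1.$$

If (5) holds and (4) fails, then $\mathcal I$ is nonempty and all its pairs have $k\ge1$. In this case we set

$$\kappa=\min_{(k,r)\in\mathcal I}k,\qquad \nu=\min_{(k,r)\in\mathcal I}\frac{k}{k+r}. \tag{6}$$

Both numbers follow from finitely many rank tests and are independent of the shape of the constraints.

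**Theorem 4.** *Let Assumption 2 and (5) hold, and let (4) fail.*

*(a) There are a recursive estimator $\Psi^*$ and constants $c>0$, $\rho\in(0,1)$ such that (2) holds with*

$$\begin{aligned}\beta_0(s,t)&=c\min\{s^{1/(3n)},(1+t)^{-\kappa}\}+c\rho^ts,\\ \beta_1(s,t)&=c\min\{s^{\nu},(1+t)^{-\kappa}\}+c\rho^ts.\end{aligned} \tag{7}$$

*In particular, $E_{\Psi^*}(t,\epsilon)\lesssim t^{-\kappa}+\epsilon^\nu$.*

*(b) Every estimator satisfies $E_\Psi(t,0)\gtrsim t^{-\kappa}$. If $\nu<1$, every estimator satisfies $E_\Psi(t,\epsilon)\gtrsim t^{-\kappa}+\epsilon^\nu$. The constants do not depend on $\Psi$.*

The proof is given in Appendix A. It splits $L$ along a basis adapted to both families $\mathcal U_\mu^k$ and $\mathcal R_\mu^r$, and estimates each component on its own time scale. The estimator $\Psi^*$ does not use $\epsilon$, while the lower bound also covers estimators tuned to $\epsilon$.

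**Example 5.** Consider the chain $\nabla[x]_i=[x]_{i+1}$ for $i<n$ and $\nabla[x]_n=w$, with $y=0$. Under Assumption 2, the first state is not detectable. Each other state $z=[x]_{k+1}$ is detectable, with $\kappa=k$ and $\nu=k/n$. Thus every rational number in $(0,1)$ occurs as an optimal noise exponent.

### 3.3 δ-IOOS Lyapunov Functions

By [1, Prop. 7], δ-IOOS is equivalent to the existence of a function $W_\delta$ with

$$\begin{aligned}&\alpha_1(\|z-\tilde z\|)\le W_\delta(x,\tilde x,t)\le\alpha_2(\|x-\tilde x\|),\\ &W_\delta(x^+,\tilde x^+,t+1)\le\eta W_\delta(x,\tilde x,t)+\sigma_w(\|w-\tilde w\|)+\sigma_y(\|y-\tilde y\|),\end{aligned} \tag{8}$$

where $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\sigma_w,\sigma_y\in\mathcal K$, and $\eta\in[0,1)$. For functionals made detectable by the constraints, the lower bound must be flat at zero.

**Corollary 6.** *Under the assumptions of Theorem 4, (8) implies $\alpha_1(s)\le\exp(-cs^{-1/\kappa})$ for some $c>0$ and all small $s>0$. If $\mathbb X$ is compact and semialgebraic, no time-invariant, continuous, semialgebraic function satisfies (8).*

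The proof is given in Appendix A.1. In particular, a search for a polynomial $W_\delta(x,\tilde x)$ fails at every degree.

## 4 Moving Horizon Estimation

In this section, we show that standard MHE cannot replace FIE, regardless of the horizon and the objective.

### 4.1 MHE Formulation

**Definition 7.** A *consistent MHE scheme* with horizon $H\ge1$ produces estimates $\hat x_t\in\mathbb X$ and $\hat z_t=\phi(\hat x_t)$, with $\hat x_0=\bar x_0$ and

$$\hat x_t=\Phi_t\big(\hat x_{t-H},\{\bar w_j,\bar y_j\}_{j=t-H}^{t-1}\big),\qquad t\ge H.$$

Whenever a solution starting at $\hat x_{t-H}$ reproduces the window data exactly, $\Phi_t$ must return its final state.

The maps $\Phi_t$ may be time-varying and discontinuous. The definition includes every MHE with a filtering prior whose objective is fixed in advance, nonnegative, and zero exactly at a perfect fit.

### 4.2 Theoretical Analysis

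We consider the tank from the introduction, with state $x=(p,v)$:

$$p_{t+1}=p_t+v_t+[w_t]_1,\quad v_{t+1}=v_t+[w_t]_2,\quad y_t=0,\quad z_t=v_t, \tag{9}$$

and $\mathbb X=\mathbb W=[-1,1]^2$. By Theorems 3 and 4, it is δ-IOOS with $\kappa=1$ and $\nu=1/2$. Hence the FIE of [1, Thm. 9] is δ-IOS.

**Theorem 8.** *Let $\Psi$ be a consistent MHE scheme with horizon $H$ for system (9). If $E_\Psi(t,0)\to0$ as $t\to\infty$, then*

$$\limsup_{t\to\infty}E_\Psi(t,\epsilon)\ge\frac1{4H}\qquad\text{for every }\epsilon\in(0,1].$$

*Consequently, no consistent MHE scheme is δ-IOS for (9).*

The proof is given in Appendix B. From one window, the scheme cannot tell an old level offset from an accumulated leak error. Noise-free convergence therefore forces its corrections of the leak to vanish, and it can no longer follow a slowly changing leak.

## 5 Discussion

### 5.1 Relation to State Estimation

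For $L=I$, condition (5) gives $\mathcal U_\mu^1=\{0\}$ on the unit circle, and hence $\mathcal U_\mu=\{0\}$. Both (4) and (5) then reduce to detectability of $(A,C)$. Under Assumption 2, constraints therefore never make the full state detectable. The gap between (4) and (5) is specific to functional estimation.

### 5.2 Scope of the Results

The results are consistent with [1], whose quadratic design assumes exponential detectability. Theorem 8 concerns the MHE structure: by Theorem 4, a fixed number of additional variables suffices for optimal rates. The lower bounds in Sections 4 and 6 use nonzero $\bar w$, as Definition 1 permits. These represent a metered inflow and scheduled load changes, and we do not claim the bounds for $\bar w\equiv0$. All estimators are analyzed in exact arithmetic.

## 6 Power System Example

In this section, we show that the same effects occur in the nonlinear example of [1, Sec. 6], for any connected network.

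### 6.1 Power System Model

Let $\mathcal V$ be a set of at least two buses forming a connected graph. Let $Y_{il}=Y_{li}$ be positive on lines and zero otherwise. With inertias $M_i>0$, damping constants $D_i>0$, and step size $T_s>0$, the Euler-discretized model is

$$\begin{aligned}\nabla\theta_i&=T_s\omega_i,\qquad \nabla P_i^L=0,\qquad \nabla P_i^M=0,\\ M_i\nabla\omega_i&=T_s\Big(P_i^M-P_i^L-D_i\omega_i-\sum_lY_{il}\sin(\theta_i-\theta_l)\Big).\end{aligned} \tag{10}$$

The output consists of all mechanical powers $P^M_i$ and of the frequencies $\omega_i$ for $i$ in a set $\mathcal S\subseteq\mathcal V$. Each state and output has its own additive noise component, and $\mathbb W$ is a compact neighborhood of the origin. The functional is the total load $z=\sum_iP_i^L$.

In [1], $\mathcal S=\mathcal V$ and the state is unconstrained. We impose the operating limits

$$|\theta_i-\theta_l|\le\theta_{\max}\ \text{ on every line},\qquad \|(\omega,P^L,P^M)\|_\infty\le x_{\max}, \tag{11}$$

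with arbitrary $\theta_{\max}\in(0,\pi/2]$ and $x_{\max}>0$.

### 6.2 Functional Detectability

**Theorem 9.** *System (10)–(11) is δ-IOOS if and only if $\mathcal S\ne\emptyset$. It is exponentially δ-IOOS if and only if $\mathcal S=\mathcal V$. For $\emptyset\ne\mathcal S\ne\mathcal V$,*

$$\inf_\Psi E_\Psi(t,\epsilon)\asymp t^{-1}+\sqrt\epsilon.$$

*This order is attained by a single recursive δ-IOS estimator whose number of variables is independent of the network. Without (11), the system is δ-IOOS only if $\mathcal S=\mathcal V$.*

The proof is given in Appendix C.1. A weighted sum of frequencies and angle differences plays the role of the tank level.

### 6.3 FIE with Quadratic Objective

The estimator of [1, Sec. 4.3] minimizes

$$\eta^t\|\hat x_0-\bar x_0\|_P^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|\hat w_j-\bar w_j\|_Q^2+\|\hat y_j-\bar y_j\|_R^2\big) \tag{12}$$

over all solutions, where $\|x\|_P^2=x^\top Px$, and returns $\hat z_t=\phi(\hat x_t)$. For $\mathcal S=\mathcal V$, its noise gain is linear [1, Cor. 11]. The following theorem quantifies the effect of losing one sensor.

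**Theorem 10.** *Consider (10)–(11) with exactly one bus not in $\mathcal S$. Fix $\eta\in(0,1)$ and $P,Q,R\succ0$, and select any global minimizer of (12). There are $\epsilon_0,c>0$ such that*

$$E_{\rm FIE}(t,\epsilon)\asymp\frac1{\log(1/\epsilon)}\qquad\text{for }0<\epsilon\le\epsilon_0,\quad t\ge c\log(1/\epsilon).$$

The proof is given in Appendix C.2. Discounting limits the effective window to $O(\log(1/\epsilon))$ steps. We show that a perturbation of size $\epsilon$ forces every minimizer toward a wrong load that this window cannot exclude.

## 7 Conclusion

For linear systems with bounded states and an interior equilibrium, we characterized all detectable linear functionals and constructed recursive estimators for them. Functionals that owe their detectability to the constraints have polynomial optimal rates and, when $\nu<1$, fractional optimal noise exponents. They admit no stable linear estimator. The examples show that standard MHE and quadratic FIE can also fail to exploit the information in the constraints. Unbounded constraint sets and constraints without an interior equilibrium remain open.

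## References

[1] S. Muntwiler, J. Köhler, and M. N. Zeilinger. Nonlinear functional estimation: Functional detectability and full information estimation. arXiv:2312.13859, 2023.

[2] T. L. Fernando, H. M. Trinh, and L. Jennings. Functional observability and the design of minimum order linear functional observers. *IEEE Trans. Automat. Control*, 55(5), 2010.

[3] M. Darouach and T. Fernando. Functional detectability and asymptotic functional observer design. *IEEE Trans. Automat. Control*, 2022.

[4] T. Fernando. Complete characterization of minimum-order functional observers from Darouach to Luenberger. arXiv:2609.37992, 2026.

[5] M. Darouach. Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs. arXiv:2611.27296, 2026.

[6] D. A. Allan, J. B. Rawlings, and A. R. Teel. Nonlinear detectability and incremental input/output-to-state stability. *SIAM J. Control Optim.*, 59(4), 2021.

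[7] S. Knüfer and M. A. Müller. Nonlinear full information and moving horizon estimation: Robust global asymptotic stability. *Automatica*, 150, 2023.

[8] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller. A Lyapunov function for robust stability of moving horizon estimation. *IEEE Trans. Automat. Control*, 68(12), 2023.

[9] S. Muntwiler, J. Köhler, and M. N. Zeilinger. MHE under parametric uncertainty – Robust state estimation without informative data. arXiv:2312.14049, 2023.

[10] J. B. Rawlings, T. Quah, and M. A. Müller. On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: An optimization perspective. arXiv:2609.18925, 2026.

[11] A. N. Kolmogorov. On inequalities between upper bounds of consecutive derivatives of an arbitrary function defined on an infinite interval. *Amer. Math. Soc. Transl.*, 2, 1962.

[12] A. Levant. Robust exact differentiation via sliding mode technique. *Automatica*, 34(3), 1998.

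[13] R. Seeber and H. Haimovich. Optimal robust exact differentiation via linear adaptive techniques. arXiv:2111.12638, 2021.

[14] C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[15] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 6(2), 1997.

[16] F. Janabi-Sharifi, V. Hayward, and C.-S. J. Chen. Discrete-time adaptive windowing for velocity estimation. *IEEE Trans. Control Syst. Technol.*, 8(6), 2000.

[17] I. Karafyllis and M. Krstic. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification. *IEEE Trans. Automat. Control*, 63(10), 2018.

[18] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## Appendix A: Proofs of Section 3

Appendix A.1 proves the negative statements of Theorems 3 and 4, together with Corollary 6. Appendices A.2–A.4 construct the estimators.

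For $|\mu|=1$, put $J=\mu^{-1}A-I$. The substitution $x_j=\mu^j\xi_j$, $w_j=\mu^{j+1}\upsilon_j$ turns the dynamics (3) into

$$\nabla\xi=J\xi+B\upsilon. \tag{A.1}$$

On vector sequences, we use the operators $\Gamma_i=\sum_{l=0}^{i-1}\nabla^{i-1-l}J^l$, with $\Gamma_0=0$. They satisfy

$$(\nabla-J)\Gamma_i=\Gamma_i(\nabla-J)=\nabla^i-J^i. \tag{A.2}$$

### A.1 Lower Bounds

Suppose that a complex trajectory of the unconstrained system on $[0,t]$ has states of size $O(1)$, and noise and outputs of size $O(\epsilon)$. Scale its real and imaginary parts by a small constant. By Assumption 2, the results and their negatives are solutions, with $d_{-1}\le1$ and $d_j\le\epsilon$ relative to the zero data. An estimator returns one value for these data, so

$$E_\Psi(t,\epsilon)\gtrsim\|Lx_t\|\quad\text{for every }\Psi. \tag{A.3}$$

If $\epsilon=0$ and the system is δ-IOOS, comparison with the zero solution also gives $\beta_0(1,t)\gtrsim\|Lx_t\|$.

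**Part I: Necessity of (5).** Let $v\in\mathcal U_\mu$ with $|\mu|>1$, or $v\in\mathcal U^1_\mu$ with $|\mu|=1$. Take $x_j=A^{j-t}v$, where $A$ is inverted on $\mathcal U_\mu$. This trajectory is bounded uniformly in $t$ and has zero noise and output. Thus δ-IOOS implies $\|Lv\|\lesssim\beta_0(1,t)\to0$.

**Part II: Rate.** Let (5) hold and (4) fail. Choose $|\mu|=1$ and $v\in\mathcal U_\mu^{\kappa+1}$ with $Lv\neq0$. Since $\|A^{-i}v\|\lesssim(1+i)^\kappa$, the trajectory $x_j=t^{-\kappa}A^{j-t}v$ is bounded. Hence $E_\Psi(t,0)\gtrsim t^{-\kappa}$ and $\beta_0(1,t)\gtrsim t^{-\kappa}$. Together with Part I, this shows that exponential δ-IOOS requires (4).

**Part III: Noise gain.** Let $\nu<1$, let $(k,r)$ attain $\nu$ in (6), and put $m=k+r$. Then $r\ge1$. There are $|\mu|=1$ and $u\in\mathcal R\cap\mathcal U_\mu$ with $J^mu=0$ and $LJ^{r-1}u\ne0$. Since $u\in\mathcal R$, we can write $u=\sum_{i=0}^{n-1}J^iBu_i$. For any scalar sequence $b$, (A.2) shows that

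$$\xi=\Gamma_m(bu)+\sum_{i=0}^{n-1}\Gamma_i\big((\nabla^mb)Bu_i\big),\qquad \upsilon=\sum_{i=0}^{n-1}(\nabla^{m+i}b)\,u_i$$

solve (A.1).

Fix a smooth compactly supported function $\chi$ equal to one on $[-1,1]$. For $N=\epsilon^{-1/m}\ge3n$, choose

$$b_j=N^{-k}\binom{j-t}{k}\chi\Big(\frac{j-t}N\Big).$$

As a function of $(j-t)/N$, this has derivatives bounded uniformly in $N$. Therefore $\nabla^ib=O(N^{-i})$, which gives $\xi=O(1)$ and $\upsilon=O(\epsilon)$. The first term of $\xi$ lies in $\mathcal U$ and the second is $O(\epsilon)$, so the output is $O(\epsilon)$.

For $i\le m+n$, the difference $\nabla^ib_t$ equals $N^{-k}$ if $i=k$ and vanishes otherwise. Thus $\xi_t=\epsilon^\nu J^{r-1}u$, and (A.3) yields $E_\Psi(t,\epsilon)\gtrsim\epsilon^\nu$. Monotonicity in $\epsilon$ extends this to all $\epsilon\le1$. With Part II, Theorem 4(b) follows.

**Part IV: Linear estimators.** If (4) fails, choose $v\in\mathcal U_\mu$ with $|\mu|\ge1$ and $Lv\ne0$. Then $LA^tv$ is $\mu^t$ times a nonzero polynomial. Hence there is a real $x\in\mathcal U\cap\mathbb X$ with $LA^tx\not\to0$.

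For each $t$, a small multiple of $x$ starts a solution on $[0,t]$ with zero noise and output. A δ-IOS estimator is exact on these data. If it is linear, it thus returns $LA^tx$ for the prior $x$ and zero remaining data. Applying (2) to the zero solution gives $LA^tx\to0$, a contradiction.

**Part V: Corollary 6.** Iterating (8) along the zero solution and the solution from Part II gives $\alpha_1(c't^{-\kappa})\le\eta^t\alpha_2(1)$ for some $c'>0$. The choice $t=\lfloor(c'/s)^{1/\kappa}\rfloor$ proves the first claim.

For the second claim, we use Łojasiewicz's inequality [18, Cor. 2.6.7]. It states that continuous semialgebraic functions $F,G$ on a compact semialgebraic set with $F^{-1}(0)\subseteq G^{-1}(0)$ satisfy $|G|^p\lesssim|F|$ for some integer $p\ge1$. For $F=W_\delta$ and $G=\|L(x-\tilde x)\|$, it would allow $\alpha_1$ to be a multiple of $s^p$. This contradicts the first claim. ∎

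### A.2 A Polynomial Tracker

**Lemma 11.** *For every integer $p\ge1$, there is $\Lambda\ge1$ with the following property. Let $I$ consist of $\ell\ge p$ consecutive integers, and let $q$ be a complex polynomial of degree less than $p$. Then, for all $i\ge0$ and all real $s$ within distance $4\ell$ of $I$,*

$$|q^{(i)}(s)|\le\Lambda\ell^{-i}\Big(\frac1\ell\sum_{j\in I}|q(j)|^2\Big)^{1/2}.$$

*Proof.* Rescale $I$ to $\{0,1/\ell,\dots,(\ell-1)/\ell\}$. The normalized Gram matrices of the monomials are positive definite for every $\ell\ge p$, and converge to the Hilbert matrix. They are therefore uniformly positive definite. Thus the root mean square bounds all coefficients of the rescaled polynomial. ∎

Fix $p\ge2$ and $K_0>0$, and put $K=(2\Lambda+2)K_0$. The *tracker* reads complex numbers $c_0,c_1,\dots$, with $c_j=0$ for $j<0$. It starts with the polynomial $q=0$ and $\tau=0$. Time $t$ is an *event* if $|c_t-q(t)|>K$. At an event, the tracker performs two steps.

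1. It computes the least-squares fit $\tilde q$ of degree less than $p$ to $c$ on the last $\max\{t-\tau,p\}$ integers before $t$.
2. It sets $q\leftarrow\tilde q+c_t-\tilde q(t)$ and $\tau\leftarrow t$.

Let $q_t$ be the polynomial after step $t$, so that $|c_t-q_t(t)|\le K$ always holds. The tracker is recursive. It only needs $t$, $\tau$, $q$, the last $p$ samples, and the sums $\sum_{j=\tau}^{t-1}j^ic_j$ for $0\le i<p$.

**Lemma 12.** *If $|c_j|\le K_0$ for all $j\le t$, then $q_t=0$. Moreover, there is $N_0$ such that the following holds. If $t\ge N\ge N_0$ and $|c_j-\Pi(j)|\le K_0$ for $t-N\le j\le t$, where $\deg\Pi<p$, then*

$$|\nabla^k(q_t-\Pi)(t)|\lesssim N^{-k},\qquad 1\le k<p.$$

*All constants depend only on $p$ and $K_0$.*

*Proof.* In the first case no event occurs. For the second claim, by Lemma 11 it suffices to find $\gtrsim N$ consecutive integers ending at $t$ on which $q_t-\Pi=O(1)$.

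Put $t_0=t-N$. If there is no event in $[t_0+p,t]$, this interval suffices. Otherwise, let $t_1<\dots<t_l$ be the events in it, and put $F_i=q_{t_i}-\Pi$. Call an event *clean* if its fitting set lies in $[t_0,t]$. All of $t_2,\dots,t_l$ are clean.

*Clean events.* Let the fitting set of a clean event $t_i$ have $\ell$ points. Then $\tilde q-\Pi$ is the orthogonal projection of $c-\Pi$, so its root mean square is at most $K_0$. By Lemma 11 and the update rule, $|F_i|\le(2\Lambda+1)K_0$ within distance $4\ell$ of the fitting set. By the choice of $K$, no event up to time $t$ lies in $(t_i,t_i+2\ell]$. Consequently,

$$F_i=O(1)\text{ on }[t_{i-1},t_i]\quad(i\ge2),\qquad t_{i+1}-t_i\ge2(t_i-t_{i-1})\quad(2\le i<l). \tag{A.4}$$

*The first event.* We show that $F_1=O(1)$ on $[t_0,t_1]$. If $t_1$ is clean, its fitting set starts before $t_0+p$, and the preceding bound applies.

Otherwise, the fitting set is $[\tau,t_1)$ with $\tau<t_0$. The previous polynomial $q$ satisfies $|c-q|\le K$ there, so $\tilde q-q=O(1)$ on $[\tau,t_1]$. Also, $|q-\Pi|\le K+K_0$ at the integers in $[t_0,t_1)$, of which there are at least $p$. Lemma 11 gives $\tilde q-\Pi=O(1)$ on $[t_0,t_1]$, and hence the same bound for $F_1$.

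Applying Lemma 11 again gives $|F_1'|\lesssim1/(t_1-t_0)$ on $[t_1,2t_1-t_0]$. We have $|F_1(t_1)|\le K_0$, whereas an event at $t_2$ requires $|F_1(t_2)|>3K_0$. Therefore $t_2-t_1\gtrsim t_1-t_0$ if $l\ge2$.

*Conclusion.* With (A.4), summing the interval lengths gives $t_l-t_{l-1}\gtrsim t_l-t_0$. Thus $t-t_{l-1}\gtrsim N$. The polynomial $F_l=q_t-\Pi$ is $O(1)$ on $[t_{l-1},t_l]$, and is bounded by $K+K_0$ at the integers in $[t_l,t]$. ∎

### A.3 Estimation of One Component

The next lemma applies to any system (1), with $n\ge1$ an arbitrary integer parameter. Put $d_i=0$ for $i<-1$, and define $d_j^*=\max_{j-2n\le i<j}d_i$.

**Lemma 13.** *Let $1\le k\le n$, $0\le r\le n$, and $m=k+r$. Let $b_j,\zeta_j$ be complex signals bounded by a constant $K_1$ along all solutions. Suppose that $\check b_j,\check\zeta_j$ are computed recursively from the data available at time $j$, and that $g=\check b-b$ and $\gamma=\check\zeta-\zeta$ satisfy*

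$$\begin{aligned}\nabla^kg_j&=\gamma_j+O(d^*_{j+k})\quad(j\ge0),& g_j&=O(d_j^*)\quad(0\le j<k),\\ \nabla^r\gamma_j&=\pi(j)+O(d^*_{j+r})\quad(j\ge0),& \gamma_j&=O(d_j^*)\quad(0\le j<r),\end{aligned} \tag{A.5}$$

*where $\pi$ is a polynomial of degree less than $n$ with coefficients $O(d_{-1})$. Then there is a recursive estimate with*

$$|\hat\zeta_t-\zeta_t|\lesssim\max\Big\{\min\{d_{-1}^{k/(3n)},(1+t)^{-k}\},\ \max_{0\le j<t}\min\{d_j^{k/m},(t-j)^{-k}\}\Big\}. \tag{A.6}$$

*Proof.* Run the tracker on $c=\check b$ with $p=3n$ and a constant $K_0$ chosen below. Obtain $\hat\zeta_t$ from $\check\zeta_t-\nabla^kq_t(t)$ by clipping its real and imaginary parts to $[-K_1,K_1]$. Clipping does not increase the error, and makes it $O(1)$.

Let $\Delta$ be the maximum in (A.6). We show that the error is $O(N^{-k})$ for every integer $N\ge\max\{N_0,2n\}$ with $\Delta<(2N)^{-k}$. This suffices: take the largest such $N$, or let $N\to\infty$ if $\Delta=0$. If no such $N$ exists, then $\Delta\gtrsim1$.

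For such an $N$, we have $d_j\le N^{-m}$ for $t-2N\le j<t$, and $d_{-1}\le N^{-3n}$ if $t<2N$. Hence $d_j^*\le N^{-m}$ for $t-N\le j\le t$.

*Case $t\ge N$.* Let $\Pi_1$ be the polynomial with $\nabla^r\Pi_1=\pi$ that agrees with $\gamma$ at the first $r$ points of $[t-N,t]$. Summing (A.5) $r$ times gives $\gamma=\Pi_1+O(N^{-k})$ on this window. Let $\Pi$ be the polynomial with $\nabla^k\Pi=\Pi_1$ that agrees with $g$ at the first $k$ points. Summing $k$ times gives $g=\Pi+O(1)$.

Thus $|\check b-\Pi|\le K_0$ on the window for a sufficiently large constant $K_0$, and $\deg\Pi<3n$. Lemma 12 yields $\nabla^kq_t(t)=\gamma_t+O(N^{-k})$, as required.

*Case $t<N$.* On $[0,t]$, we have $\pi=O(N^{-2n})=O(N^{-m})$. Summing (A.5) from time zero gives $\gamma=O(N^{-k})$ and $g=O(1)$. After enlarging $K_0$, we have $|\check b|\le K_0$ on $[0,t]$. Hence $q_t=0$, and the error is at most $|\gamma_t|$.

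In both cases, $K_0$ depends only on $n$, $K_1$, and the constants in the hypotheses. ∎

### A.4 Construction of the Estimator

**Part I: Linear part.** Choose a real gain $G$ such that $A-GC$ is nilpotent on the observable quotient. Run

$$\check x_{j+1}=A\check x_j+B\bar w_j+G(\bar y_j-C\check x_j-D\bar w_j),\qquad\check x_0=\bar x_0.$$

The error $e=\check x-x$ satisfies $e_{j+1}=(A-GC)e_j+O(d_j)$. The matrix $(A-GC)^n$ maps into $\mathcal U$, and $A-GC=A$ on $\mathcal U$. Therefore every row $a$ vanishing on $\mathcal U$ satisfies

$$|ae_j|\lesssim\max_{j-n\le i<j}d_i. \tag{A.7}$$

Likewise, if a matrix $L_0$ satisfies (4), then $\|L_0(A-GC)^j\|\lesssim\rho^{2j}$ for some $\rho\in(0,1)$. Hence

$$\|L_0e_t\|\lesssim\max_{-1\le j<t}\rho^{t-j-1}d_j. \tag{A.8}$$

If $L$ satisfies (4), then $L\check x_t$ is a recursive, linear, exponentially δ-IOS estimator. Together with Appendix A.1, this proves Theorem 3(b). From now on, let (5) hold and (4) fail.

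**Part II: Decomposition of $L$.** Any two chains of subspaces of a finite-dimensional space admit a basis such that each subspace is spanned by part of it. For each eigenvalue with $|\mu|=1$, choose such a basis of $\mathcal U_\mu$ for the chains $(\mathcal U^k_\mu)_k$ and $(\mathcal R^r_\mu)_r$.

For each basis vector $v$, extend its coordinate functional linearly to the generalized eigenspace $\mathcal E_\mu$ of $A$. Extend it by zero on the other generalized eigenspaces, and call the resulting row $\lambda_v$. By (5), the matrix $L_0=L-\sum_v(Lv)\lambda_v$ satisfies (4). It remains to estimate $\lambda_vx_t$ for each $v$ with $Lv\ne0$.

Fix such a $v$, with eigenvalue $\mu$, and write $\lambda=\lambda_v$. Let $k$ be minimal with $v\in\mathcal U_\mu^{k+1}$, and let $r$ be maximal with $v\in\mathcal R_\mu^r$. Then $(k,r)\in\mathcal I$. By the choice of basis, $\lambda$ vanishes on $\mathcal U^k_\mu$ and on $\mathcal R_\mu^{r+1}=J^r(\mathcal R\cap\mathcal U_\mu)$.

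The first property means that $\lambda$ factors through $J^k$ on $\mathcal U_\mu$. The second means that $\lambda J^r$ annihilates $(\mathcal R\cap\mathcal E_\mu)\cap\mathcal U_\mu$, and is thus a sum of annihilators of these two subspaces of $\mathcal E_\mu$. Extending by zero as before gives rows with

$$\lambda=\lambda'J^k+a_0,\qquad \lambda J^r=a_1+a_2.$$

The invariant subspaces $\mathcal U$ and $\mathcal R$ split along the generalized eigenspaces. Hence $a_0$ and $a_1$ vanish on $\mathcal U$, while $a_2$ vanishes on $\mathcal R$ and satisfies $a_2J^n=0$.

**Part III: Application of Lemma 13.** In the variables of (A.1), put $\zeta=\lambda\xi$ and $b=\lambda'\xi$. Both signals are bounded because $\mathbb X$ is bounded. By (A.2) and $a_2\mathcal R=\{0\}$,

$$\begin{aligned}\nabla^r\zeta_j&=a_1\xi_j+a_2(I+J)^jx_0+\lambda(\Gamma_rB\upsilon)_j,\\ \nabla^kb_j&=\zeta_j-a_0\xi_j+\lambda'(\Gamma_kB\upsilon)_j.\end{aligned}$$

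Define $\check\zeta,\check b$ by the same recursions, with $\xi_j$, $x_0$, $\upsilon_j$ replaced by $\mu^{-j}\check x_j$, $\bar x_0$, $\mu^{-j-1}\bar w_j$. Initialize them by $\check\zeta_j=\mu^{-j}\lambda\check x_j$ for $j<r$ and $\check b_j=\mu^{-j}\lambda'\check x_j$ for $j<k$. Since $(\Gamma_iB\upsilon)_j$ involves only $\upsilon_j,\dots,\upsilon_{j+i-1}$, these values use only available data.

By (A.7), the errors satisfy (A.5) with $\pi(j)=a_2(I+J)^j(\bar x_0-x_0)$. This is a polynomial of degree less than $n$ because $a_2J^n=0$. Lemma 13 thus provides an estimate $\hat\zeta^v_t$. Writing $\mu_v$ for the eigenvalue belonging to $v$, set

$$\hat z_t=\operatorname{Re}\Big(L_0\check x_t+\sum_{v:\,Lv\ne0}(Lv)\,\mu_v^t\,\hat\zeta^v_t\Big).$$

Every component has $k\ge\kappa\ge1$ and $k/(k+r)\ge\nu$. Adding (A.8) and the finitely many bounds (A.6) therefore gives (7). This completes the proofs of Theorems 3(a) and 4(a). ∎

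## Appendix B: Proof of Theorem 8

All output data below are zero, and we write $E=E_\Psi$.

**Part I: Bound on one correction.** Let $t\ge2H$ be a multiple of $H$, and let $(\hat p,\hat v)\in\mathbb X$. Consider window data $\bar w$ with $[\bar w_j]_2=0$ under which the trajectory starting at $(0,\hat v)$ remains in $\mathbb X$. We claim that

$$\big|[\Phi_t((\hat p,\hat v),\bar w)]_2-\hat v\big|\le E(t,0). \tag{B.1}$$

Give the estimator the prior $0$, the noise data $0$ before time $t-H-1$, the value $(\hat p,\hat v)$ at time $t-H-1$, and then the window data. Consistency gives $\hat x_{t-H}=(\hat p,\hat v)$.

The trajectory starting at $(-\hat p,0)$ with the same noise rests there and then jumps to $(0,\hat v)$ at time $t-H$. It is a solution on $[0,t]$ with $z_t=\hat v$, $d_{-1}\le1$, and $d_j=0$ for $j\ge0$. This proves (B.1).

**Part II: A slow ramp.** Given $\epsilon>0$, choose an integer $N\ge1$ with $\epsilon'=1/(2NH^2)\le\epsilon$. Let $T$ be any positive multiple of $H$ such that $E(t,0)\le1/(4NH)$ for all $t\ge T$.

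Let the true solution rest at the origin until time $T$, and then apply $w_j=(-v_j,\epsilon')$ for $NH$ steps. Then $p_j=0$, and $v_j$ increases to $1/(2H)$. Use the data $\bar x_0=0$ and $\bar w_j=(-v_j,0)$. The mismatch is at most $\epsilon$, and consistency gives $\hat x_T=0$.

We show by induction that $|\hat v_{T+iH}|\le i/(4NH)$ for $0\le i\le N$. Suppose this holds for some $i<N$. Under the next window of data, the first component of the trajectory from $(0,\hat v_{T+iH})$ moves by at most $3/(4H)$ per step. The trajectory thus remains in $\mathbb X$, and (B.1) gives the claim for $i+1$.

At time $T+NH$, the error is therefore at least $1/(2H)-1/(4H)$. Since $T$ can be arbitrarily large, the lower bound follows. A δ-IOS scheme would satisfy $E(t,0)\to0$ and $\limsup_tE(t,\epsilon)\le\beta_1(\epsilon,0)$, which is a contradiction for small $\epsilon$. ∎

## Appendix C: Proofs of Section 6

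### C.1 Proof of Theorem 9

**Part I: Upper bounds.** The line flows cancel when the frequency equations in (10) are summed. Up to terms linear in $w$,

$$\sum_iM_i\nabla\omega_i=T_s\Big(\sum_iP_i^M-z-\sum_iD_i\omega_i\Big). \tag{C.1}$$

Moreover, $\nabla z$ is linear in $w$. If $\mathcal S=\mathcal V$, then $z_t$ is thus a linear function of the last two outputs and noise values for $t\ge2$, as in [1, App. C]. For $t\le1$, it is linear in $x_0$ and the past noise. This gives exponential δ-IOOS.

Now let $i_0\in\mathcal S$, and define

$$b=-\frac1{T_s}\sum_i\big(M_i\omega_i+D_i(\theta_i-\theta_{i_0})\big).$$

Both $b$ and $z$ are bounded by (11) and connectivity. By (C.1), $\nabla b=z-\sum_iP^M_i+\omega_{i_0}\sum_iD_i$ up to terms linear in $w$. Hence there are linear maps $l_1,l_2$ with

$$\nabla b_j=z_j+l_1(w_j,y_j),\qquad\nabla z_j=l_2(w_j).$$

Run these two recursions on the data, starting from the prior. Lemma 13 applies with $\zeta=z$, $n=k=r=1$, and $\pi=0$. It gives a recursive δ-IOS estimator of fixed size with $E(t,\epsilon)\lesssim t^{-1}+\sqrt\epsilon$. In particular, any two solutions with mutual mismatch $d$ satisfy

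$$|z_t-\tilde z_t|\lesssim\max\Big\{(1+t)^{-1},\ \max_{0\le j<t}\min\{\sqrt{d_j},(t-j)^{-1}\}\Big\}. \tag{C.2}$$

**Part II: No frequency sensor.** Let $\mathcal S=\emptyset$. For small $\Omega\neq0$, take $\omega_i=\Omega$, $\theta_i=T_s\Omega t$, $P_i^L=-D_i\Omega$, and $P^M=0$. This solution has zero noise, zero output, and a constant nonzero total load. Hence δ-IOOS fails.

**Part III: An unmeasured bus.** Let $u\notin\mathcal S$. For a real sequence $a$, define

$$Z(a)=-\frac{D_u}{T_s}\nabla a-\frac{M_u}{T_s^2}\nabla^2a.$$

Let $\Sigma(a)$ be the trajectory with $P^M=0$ and

$$\begin{aligned}&\theta_u=a,&&\omega_u=\nabla a/T_s,&&P_u^L=Z(a)-\textstyle\sum_{i\ne u}Y_{iu}\sin a,\\ &\theta_i=0,&&\omega_i=0,&&P_i^L=Y_{iu}\sin a\qquad(i\ne u).\end{aligned}$$

It satisfies (10) with load noise $\nabla P^L$ and all other noise zero. Its output is zero, and its total load is $Z(a)$. Without (11), the choice $a_j=2\pi j$ has zero noise and a constant nonzero total load. This proves the last claim of the theorem.

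There is $a_*\in(0,1)$ such that, whenever $\sup_j|a_j|\le a_*$, the trajectory $\Sigma(a)$ satisfies all constraints and has states of norm at most $1/2$. Put $s_*=a_*/8$. For $s$ close to $s_*$, define

$$\psi(s)=\arccos\frac{\cos s_*\sin s_*}{\sin s}.$$

Choose $s^\circ>0$ such that $\psi$ is defined and $|\psi(s)\pm s|\le a_*/2$ for $|s-s_*|\le s^\circ$. For any sequence $s$ in this interval, put

$$a=\psi(s)+s,\qquad\tilde a=\psi(s)-s.$$

Then $\sin a-\sin\tilde a=2\cos\psi(s)\sin s$ is constant. Hence the total loads of $\Sigma(a)$ and $\Sigma(\tilde a)$ differ by $2Z(s)$. Their noises differ only in the load at bus $u$, by $2\nabla Z(s)$.

Fix a smooth compactly supported function $\chi$ with $|\chi|\le1$ and $\chi(\tau)=\tau/8$ on $[-4,4]$. For $N\ge1$, take $s_j=s_*+s^\circ\chi((j-t)/N)$. With $c_0=D_us^\circ/(4T_s)$, the two solutions satisfy

$$|z_t-\tilde z_t|=\frac{c_0}N,\qquad w_j-\tilde w_j=O(N^{-2}),\qquad w_j=\tilde w_j\ \text{ for }t-N\le j<t. \tag{C.3}$$

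Give an estimator the data of one of them. Its error on one of the two is at least $c_0/(2N)$. The choice $N=t$ gives $E_\Psi(t,0)\gtrsim1/t$ and excludes exponential δ-IOOS. Choosing $N$ as a large constant times $\epsilon^{-1/2}$ gives $E_\Psi(t,\epsilon)\gtrsim\sqrt\epsilon$. ∎

### C.2 Proof of Theorem 10

Minimizers exist because (12) is continuous and coercive on a nonempty closed feasible set. For a solution with mismatch $d$, the objective is comparable to $\sum_{j=-1}^{t-1}\eta^{t-j-1}d_j^2$. Let $\epsilon$ be small, put

$$\delta=\epsilon^{11},\qquad N=\Big\lceil\frac{22\log(1/\epsilon)}{\log(1/\eta)}\Big\rceil\ge40,$$

and let $t\ge N$. Then $\eta^N\le\delta^2$.

**Part I: Upper bound.** The true solution has cost $O(\epsilon^2)$, and hence so does the minimizer. Their mutual mismatch at time $j$ is $O(\epsilon\eta^{-(t-j)/2})$. This is $O(\sqrt\epsilon)$ for $t-j\le\log(1/\epsilon)/\log(1/\eta)$. By (C.2), the error is $O(\epsilon^{1/4}+1/N)=O(1/N)$.

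**Part II: Data for the lower bound.** Let $u$ be the unmeasured bus, and take $a,\tilde a$ from (C.3). Let $\sigma$ be a sequence supported on the 30 indices $\mathcal J=\{t-31,\dots,t-2\}$, with $|\sigma_j|\le c_1\epsilon$. For a small constant $c_1>0$, $\Sigma(a+\sigma)$ is a solution. Its noise differs from that of $\Sigma(a)$ by at most $\epsilon$, and its total load by $O(\epsilon)$.

Use the initial state of $\Sigma(\tilde a)$ as the prior, and set $\bar y=0$. Let $\bar w_j$ be the noise of $\Sigma(\tilde a)$ for $j<t-N$, and that of $\Sigma(a+\sigma)$ for $j\ge t-N$. By (C.3), $\Sigma(\tilde a)$ has mismatch at most $\epsilon$. It serves as the true solution.

The solution $\Sigma(a+\sigma)$ has cost $O(\eta^N)=O(\delta^2)$. During the last 40 steps, the noise and output of the minimizer are therefore within $O(\delta)$ of those of $\Sigma(a+\sigma)$.

Let $\zeta=\hat z_t-Z(a+\sigma)_t$, and call $\sigma$ *exceptional* if $|\zeta|\ge c_0/(2N)$. Any other $\sigma$ gives

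$$|\hat z_t-\tilde z_t|\ge\frac{c_0}{2N}-O(\epsilon)\gtrsim\frac1N.$$

It remains to show that not every $\sigma$ is exceptional.

**Part III: Equations for the minimizer.** Compare the minimizer with $\Sigma(a+\sigma)$ during the last 40 steps. The differences in $P^M$ and in $\omega_i$, $i\ne u$, are $O(\delta)$, since these quantities are measured. The differences in $P^L$ and in $\theta_i$, $i\ne u$, are thus constant up to $O(\delta)$.

Fix a neighbor $i$ of $u$, and let $e_j$ be the difference in $\theta_u-\theta_i$. By (11), $|e_j|\le\pi$. In the difference of the frequency equations at bus $i$, every term except the flow on the line $(i,u)$ is constant up to $O(\delta)$. Together with (C.1), this gives a number $\varphi\in[-2,2]$ such that, for $j\in\mathcal J$,

$$2\sin(e_j/2)\cos(a_j+\sigma_j+e_j/2)=\varphi+O(\delta), \tag{C.4}$$

$$Z(e)_j=\zeta+O(\delta). \tag{C.5}$$

The left side of (C.4) is the difference $\sin(a_j+\sigma_j+e_j)-\sin(a_j+\sigma_j)$.

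**Part IV: Volume estimate.** The vector $(\varphi,\zeta,e_{t-31},e_{t-30})$ lies in a fixed bounded subset of $\mathbb R^4$. Cover this set by $O(\delta^{-4})$ cubes of side $\delta$. Consider a cube containing the vector of some exceptional perturbation, and fix one such perturbation, with associated $\varphi'$ and $e'$.

Equation (C.5) is a second-order recursion with nonzero leading coefficient. Hence every $\sigma$ whose vector lies in the same cube has $e_j=e'_j+O(\delta)$ on $\mathcal J$. It thus satisfies (C.4) with $e',\varphi'$ in place of $e,\varphi$.

Split $\mathcal J$ into ten consecutive triples. Since $N\delta\to0$, (C.5) gives $|Z(e')_j|\gtrsim1/N$. Each triple therefore contains an index $j$ with $|e'_j|\gtrsim1/N$, and hence $|\sin(e_j'/2)|\gtrsim1/N$.

At each of these ten indices, (C.4) confines $\cos(a_j+\sigma_j+e'_j/2)$ to a fixed interval of length $O(N\delta)$. This confines $\sigma_j$ to a fixed set of measure $O(\sqrt{N\delta})$. Summing over the cubes, the exceptional perturbations have relative outer measure at most

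$$O\Big(\delta^{-4}\big(\sqrt{N\delta}/\epsilon\big)^{10}\Big)=O(N^5\epsilon)$$

in $[-c_1\epsilon,c_1\epsilon]^{30}$. This is less than one for small $\epsilon$, uniformly in $t\ge N$. Thus $E_{\rm FIE}(t,\epsilon)\gtrsim1/N\asymp1/\log(1/\epsilon)$. ∎
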